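# Remembering the Mask: A Worst-Case Time–Memory Trade-off for Clamped Generative Stochastic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Stochastic Network (GSN) with a factorized decoder fills in missing inputs by running its Markov chain while the observed inputs are held fixed. The network is never told which inputs those are. We study how much latent state this requires in the worst case over data distributions, when $k$ uniformly chosen inputs out of $n$ are missing and capacity is unlimited.

On bits, with a fixed fraction of at most one quarter missing, there is a non-explicit distribution for which every network carrying $o(n)$ bits between steps needs $2^{\Omega(n)}$ steps to reach any valid completion. With $O(n)$ bits, $n+1$ steps give an exact conditional sample for every distribution. For alphabets of size $q\to\infty$ with $\log q=o(\log(n/k))$ and $\log n=o(k\log q)$, we determine the whole trade-off: a latent state holding a fraction $\sigma<1$ of the entropy of the mask gives worst-case time $q^{(1-\sigma+o(1))k}$.

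Two further results concern exact clamping without latent memory, for arbitrary distributions. If overwriting is exact for every mask, the chain's Dirichlet form is at most $\pi^2/2$ times that of a random-scan Gibbs sweep, and this constant is optimal over general alphabets. If a non-atomic decoder is instead conditioned on the evidence, clamping is exact for every event precisely when encoder and decoder are compatible after redundant latent values are merged.

## 1 Introduction

A main reason to learn a joint distribution is to answer conditional questions that were not known at training time. Alain et al. (2015), building on Bengio et al. (2013, 2014), proposed learning the transition operator of a Markov chain and answering such questions by *clamping*: observed variables are held at their values and the chain resamples the others. The replacement method for diffusion inpainting (Lugmayr et al., 2022) follows the same pattern.

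A GSN differs from a denoising auto-encoder in having a latent state $H_t$ that survives from one step to the next. The clamping theory of Alain et al. (Sections 3.6 and 3.7) sets this feature aside. It treats chains with no connection from $H_t$ to $H_{t+1}$, and it concerns only their stationary distributions. This leaves open whether a sufficiently powerful transition operator can answer conditional queries *quickly*, and whether the latent state matters for doing so.

We show that the latent state can make an exponential difference. Our contributions are the following.

**1 – Intuition:** A clamped network must discover the mask from the effects of its own proposals. Section 2 explains the difficulty and discusses earlier work.

**2 – Lower bound:** On a finite alphabet with uniformly random masks, we bound the success probability of every network with a given amount of memory, for one hard distribution (Theorem 2). The network may depend arbitrarily on the distribution and on time, and no computational assumption is used.

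**3 – Trade-off:** The bound is exponential on bits when a fixed fraction of at most one quarter is missing and memory is a small enough multiple of $n$ (Corollary 3). For sparse masks and slowly growing alphabets, it matches a simple algorithm in the exponent (Theorem 4).

**4 – Dependency networks:** For every distribution, a memoryless chain that is exact under overwriting for all masks has Dirichlet form at most $\pi^2/2$ times that of a Gibbs sweep (Theorem 6).

**5 – Compatibility:** For memoryless models whose non-atomic decoder is conditioned on the evidence, we give a necessary and sufficient condition for exact clamping to every event (Theorem 8).

## 2 Not knowing which inputs are missing

When the decoder is factorized, conditioning it on some coordinates is the same as sampling all coordinates and overwriting the observed ones. The network proposes a string, and on its next step it sees a mixture of that proposal and the evidence. It can discover the mask by comparing the two, but only if it remembers something about its proposal.

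It is not obvious that a latent state is needed for this. The missing inputs are writable, so they can serve as memory, much as in coding for storage with stuck cells (Kuznetsov and Tsybakov, 1974). The network can probe any coordinate as often as it likes. Its transition table is also far larger than a list of the data, so it may hold precomputed advice for every visible state. A lower bound must exclude all these strategies together.

We do this by restricting attention to families of queries for which only a small part of the table matters until the chain is already near the answer. Counting after a restriction goes back to Nechiporuk (1966), and a related argument appears in the simultaneous-message lower bounds of Babai et al. (2003). Our hard distribution is uniform on a random set. Such distributions have also been used for query lower bounds in diffusion sampling (see Chen and Wang, 2026).

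The closest hardness result we know is that of Gupta et al. (2024). Assuming one-way functions, they show that posterior sampling can be intractable even when unconditional diffusion sampling is fast. Their algorithms know the measurement but have limited computation. Ours have unlimited computation, but have limited memory and are not told the mask, so neither result implies the other. Our conclusion resembles the memory lower bound of Raz (2016) for parity learning, although here the hidden object can be queried adaptively and repeatedly. The general question of when holding variables fixed in a stochastic dynamics amounts to conditioning was studied by Lauritzen and Richardson (2002).

## 3 Clamped Generative Stochastic Networks

We first define the model and prove upper and lower bounds for approximate clamping. We then turn to exact clamping. Logarithms are to base 2.

### 3.1 Clamping with a bounded latent state

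Let $\Sigma$ be an alphabet of size $q\ge2$ and let $P$ be a distribution on $\Sigma^n$. A *mask* $M\subseteq[n]$ is the set of missing coordinates. Write $z[M\leftarrow y]$ for the string equal to $y$ on $M$ and to $z$ elsewhere.

A **clamped network with $s$ bits and $T\ge1$ steps** consists of a set $\mathcal H$ with $|\mathcal H|\le2^s$, an initial pair $(y_0,h_0)\in\Sigma^n\times\mathcal H$, and maps

$$\phi_t:\Sigma^n\times\mathcal H\to\Sigma^n\times\mathcal H,\qquad t=1,\dots,T.$$

On the query $(z,M)$ it runs as

$$x_0=z[M\leftarrow y_0],\qquad (y_t,h_t)=\phi_t(x_{t-1},h_{t-1}),\qquad x_t=z[M\leftarrow y_t].$$

The initial pair and the maps may be random, with any joint distribution independent of the query. That distribution may depend on $P$ and $k$. Note that the run depends on $z$ only through $z_{-M}$.

Queries are drawn with $Z\sim P$ and, independently, $M$ uniform among the sets of size $k$. The **error** of the network is

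$$\mathbb E\;\mathrm{TV}\big(\mathrm{Law}(x_T\mid M,Z_{-M}),\;P(\cdot\mid Z_{-M})\big).$$

Only information passed from one step to the next is charged to $s$. Corruption, injected noise and hidden layers recomputed within a step are all part of $\phi_t$. Thus a denoising auto-encoder of any size, clamped by overwriting, has $s=0$.

Randomness shared between steps is also free. The model therefore includes replacement methods that show the denoiser a noisy copy $z+e_t \pmod q$ of the observed coordinates, with $e_t$ independent of the query. The network subtracts $e_t$ from its proposal and adds it back to what it next sees.

### 3.2 Filling in by first finding the mask

A natural strategy is to locate as many missing coordinates as can be remembered, and to guess the values of the others.

**Proposition 1.** *Let $P$ be any distribution on $\Sigma^n$, let $0\le j\le k$, and let $0<\varepsilon\le1/2$. There is a clamped network with error at most $2\varepsilon$ and*

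$$|\mathcal H|\le q\sum_{i\le j}\binom ni,\qquad T=O\Big(q^{k-j}\big(n\log q+\log\tfrac1\varepsilon\big)\log\tfrac1\varepsilon\Big).$$

*For $j=0$, one bit suffices. For $j=k$, error zero is attainable with $T=n+1$.*

**Proof.** At step $i\le n$, store the current symbol in coordinate $i$ and propose a different one. The next step reveals whether $i\in M$. Retain the set $J$ of the first $j$ missing coordinates found. At step $n+1$ this set is known. If $j=k$, propose a draw from $P(\cdot\mid x_{-J})$ and stop. If $j=0$, skip this phase.

In the second phase the memory holds $J$ and a flag recording acceptance. Put $Q=q^{k-j}$ and $w(x)=P(X_{-J}=x_{-J})$. A trial proposes a uniform string and accepts the resulting state $x$ with probability $\min(1,w(x)/\tau)$. On acceptance, propose a draw from $P(\cdot\mid x_{-J})$, and copy the visible state from then on. Run $\lceil2Q\ln(1/\varepsilon)\rceil$ trials for each of

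$$\tau=1,\tfrac12,\dots,2^{-L},\qquad L=\lceil n\log q+\log(1/\varepsilon)\rceil .$$

Let $\zeta=P(X_{-M}=z_{-M})$, which is the sum of the $Q$ possible values of $w$. Except with probability $\varepsilon$, we have $\zeta\ge\varepsilon q^{-n}$, and then some $\tau$ lies in $[\zeta,2\zeta)$.

While $\tau\ge\zeta$, a trial succeeds with probability $\zeta/(Q\tau)$, and its output has exactly the law $P(\cdot\mid z_{-M})$. At the value $\tau\in[\zeta,2\zeta)$ each trial succeeds with probability at least $1/(2Q)$. So all these trials fail with probability at most $\varepsilon$. ∎

### 3.3 Main result about clamping

The next bound has two terms. The first is the chance of guessing many missing symbols correctly. The second measures how much the transition table can help. Let

$$N_j=\binom nj(q-1)^{n-j}$$

be the number of strings that agree with a given string in exactly $j$ places.

**Theorem 2.** *Let $q\ge2$ and $1\le k\le n-3$. There is a nonempty set $\mathcal D\subseteq\Sigma^n$ with the following property. If $P$ is uniform on $\mathcal D$, then for all integers $s\ge0$, $T\ge1$ and $1\le a\le k$, every clamped network with $s$ bits and $T$ steps satisfies*

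$$\Pr[\exists\,t\le T:\ x_t\in\mathcal D]\le42\,(n\log q+s)^2\,T\left(\Pr[\mathrm{Bin}(k,1/q)\ge a]+2^sq^k\,\frac{N_0+\dots+N_{a-1}}{N_k}\right).\tag{1}$$

*The error of the network is at least one minus the right side.*

**Proof.** The last assertion holds because the true conditionals are supported on $\mathcal D$. It suffices to prove (1) for deterministic networks, since we can then average. We may take $\mathcal H=\{1,\dots,2^s\}$. Write

$$p=q^{-k},\quad b=n\log q+s,\quad V=\sum_{j<a}N_j,\quad W=TV2^s,\quad \beta=\Pr[\mathrm{Bin}(k,1/q)\ge a].$$

*Step 1: families of queries with short descriptions.* For a reference string $c\in\Sigma^n$, let $S_c$ be the set of strings agreeing with $c$ in exactly $k$ places. Let $B_c$ be the set of strings agreeing with $c$ in fewer than $a$ places. These sets are disjoint, and $|B_c|=V$.

To each $z\in S_c$ attach the mask $M(z,c)=\{i:z_i=c_i\}$, and define

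$$E_c=\{z\in S_c:\text{ the run on }(z,M(z,c))\text{ has }x_t\notin B_c\text{ for some }0\le t\le T\}.$$

Until its first state outside $B_c$, a run evaluates the maps $\phi_t$ only on $B_c\times\mathcal H$. Hence $E_c$ is determined by $(y_0,h_0)$ and by $W$ table entries, each with $2^b$ possible values. For fixed $(c,s,T,a)$, as the network varies, $E_c$ therefore ranges over at most $2^{b(1+W)}\le2^{2bW}$ sets. This family of sets is defined without reference to $\mathcal D$.

*Step 2: choosing the data.* Put each string in $\mathcal D$ independently with probability $p$. We claim that the following hold together with positive probability:

1. $|\mathcal D|\ge pq^n/2$.
2. Every subcube with $k$ free coordinates contains at most $3n\log q$ points of $\mathcal D$.
3. For all $(c,s,T,a)$ and all networks, $|E_c\cap\mathcal D|\le2p|E_c|+7bW$.

Since $pq^n\ge8$, Chebyshev's inequality shows that property 1 fails with probability at most $1/2$.

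A given subcube contains at least $\ell$ points with probability at most $1/\ell!\le2^{1-\ell}$, and there are at most $q^{2n}$ subcubes. Take $\ell=\lceil2n\log q\rceil+4$. Since $n\ge4$, we have $\ell-1\le3n\log q$. So property 2 fails with probability at most $1/8$.

For a fixed set $E$, we have $\mathbb E\,2^{|E\cap\mathcal D|}=(1+p)^{|E|}\le2^{2p|E|}$. By Markov's inequality, $E$ violates the inequality in property 3 with probability at most $2^{-7bW}$. There are $q^n\le2^{bW}$ choices of $c$, and $bW\ge\max(s,T,a,4)$. By Step 1, property 3 fails with probability at most

$$\sum_{s\ge0,\;T\ge1,\;1\le a\le k}2^{-4bW}\le\sum_{s\ge0,\;T\ge1,\;a\ge1}2^{-s-T-a-4}=\frac18 .$$

The three failure probabilities sum to less than one. Fix a set $\mathcal D$ with all three properties.

*Step 3: a run is rarely close to an arbitrary completion.* Each pair $(z,M)$ with $z\in\Sigma^n$ and $|M|=k$ arises from exactly $(q-1)^{n-k}$ reference strings $c$.

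For any such $c$, the state $x_t$ equals $z$ outside $M$, so it disagrees with $c$ there. Inside $M$ we have $c=z$. Thus $x_t\notin B_c$ exactly when $x_t$ agrees with $z$ in at least $a$ coordinates of $M$. The run does not depend on $z_M$, so for each $t$ this occurs for a fraction $\beta$ of the choices of $z_M$. Consequently

$$\sum_c|E_c|\le(q-1)^{n-k}\binom nk q^n(T+1)\beta=N_k\,q^n(T+1)\beta.\tag{2}$$

*Step 4: counting successes.* Let $R$ be the number of pairs $(z,M)$ with $z\in\mathcal D$ whose run visits $z$ itself. For each reference string $c$ of such a pair we have $z\in E_c$, because $z\notin B_c$. By property 3 and (2),

$$(q-1)^{n-k}R\le\sum_c|E_c\cap\mathcal D|\le2pN_kq^n(T+1)\beta+7bWq^n.$$

If the run on $(z,M)$ visits some $z'\in\mathcal D$, then $(z',M)$ has the same run and is counted in $R$. By property 2, at most $3b$ queries $(z,M)$ with $z\in\mathcal D$ lead to the same pair $(z',M)$. Using property 1, the success probability is at most

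$$\frac{3bR}{|\mathcal D|\binom nk}\le3b\left(4(T+1)\beta+\frac{14\,bWq^k}{N_k}\right)\le42\,b^2T\left(\beta+\frac{2^sq^kV}{N_k}\right).\qquad∎$$

The conclusion concerns the whole trajectory, so even an observer who chooses when to stop the chain cannot extract a valid completion from among its states.

It is essential that the visible states use the same alphabet as the data. With one spare symbol, a memoryless network could propose that symbol everywhere, read off the mask, and sample exactly on the next step.

### 3.4 Trading memory for time

Write

$$\operatorname{ent}_q(\sigma)=\sigma\log_q(q-1)-\sigma\log_q\sigma-(1-\sigma)\log_q(1-\sigma).$$

We use the standard estimates

$$\sum_{i\le d}\binom ki(q-1)^i\le q^{k\operatorname{ent}_q(d/k)}\quad\Big(\frac dk\le1-\frac1q\Big),\qquad \binom nk\ge\frac{2^{n\operatorname{ent}_2(k/n)}}{n+1}.$$

The function $\Delta(\rho)=\operatorname{ent}_2(\rho)-\operatorname{ent}_2(\rho/2)-\rho$ is concave, with $\Delta(0)=0$ and $\Delta(1/4)>0.017$. It is therefore positive on $(0,1/4]$.

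**Corollary 3.** *Fix $0<\rho\le1/4$ and $0\le\kappa<\Delta(\rho)$, and let $q=2$ and $k=\lfloor\rho n\rfloor$. There is a constant $c>0$ such that, for all large $n$ and the distribution of Theorem 2, every network with $s\le\kappa n$ bits reaches a valid completion within $T$ steps with probability at most $T2^{-cn}$. With $n+1$ bits, every distribution admits exact conditional sampling in $n+1$ steps.*

**Proof.** Take $a=\lceil(1/2+\eta)k\rceil$ with $\eta>0$ small. By Hoeffding's inequality, the first term in (1) is at most $e^{-2\eta^2k}$. The logarithm of the second is at most

$$n\big(\kappa+\rho+\operatorname{ent}_2(\rho/2+\eta\rho)-\operatorname{ent}_2(\rho)+o(1)\big),$$

which is $-\Omega(n)$ for small enough $\eta$. The last assertion is Proposition 1. ∎

This is an exponential separation between denoising auto-encoders and GSNs with latent state, when both are clamped by overwriting.

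For sparse masks we can follow the transition between the two. Let $T^*(s)$ be the least $T$ such that every distribution on $\Sigma^n$ has a clamped network with $s$ bits, $T$ steps and error at most $1/2$.

**Theorem 4.** *Let $n\to\infty$ with $\log q=o(\log(n/k))$ and $\log n=o(k\log q)$. Fix $\sigma\in[0,1)$, and let $s\ge1$ be an integer with $s=(\sigma+o(1))\log\binom nk$.*

*(a) If $q\to\infty$, then*

$$T^*(s)=q^{(1-\sigma+o(1))k}.$$

*(b) If $q$ is fixed and $\sigma<1-1/q$, then*

$$q^{(1-\operatorname{ent}_q(\sigma)-o(1))k}\le T^*(s)\le q^{(1-\sigma+o(1))k}.$$

*In both cases $(1+o(1))\log\binom nk$ bits suffice for exact sampling in $n+1$ steps.*

For example, part (a) applies with $k=\lfloor\sqrt n\rfloor$ and $q=\lceil\log n\rceil$.

**Proof.** Put $\Lambda=\log(n/k)$. The hypotheses give $\Lambda\to\infty$, $k\to\infty$ and $\log\binom nk=(1+o(1))k\Lambda$. They also make every factor polynomial in $n$ equal to $q^{o(k)}$.

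For the upper bounds, use Proposition 1 with $\varepsilon=1/4$. If $\sigma=0$, take $j=0$. Otherwise take $j=\lfloor(\sigma-\eta)k\rfloor$ with $0<\eta<\sigma$. The memory required is at most

$$1+\log q+j\log(en/j)=(\sigma-\eta+o(1))k\Lambda,$$

which is eventually at most $s$. Let $\eta\to0$. The final assertion is the case $j=k$.

For the lower bounds, take $d=\lceil(\sigma+\eta)k\rceil$ and $a=k-d$, with $\eta>0$ small. For $1\le j\le k$,

$$\frac{N_{j-1}}{N_j}=\frac{j(q-1)}{n-j+1}\le\theta:=\frac{k(q-1)}{n-k}=2^{-(1-o(1))\Lambda}.$$

Once $\theta\le1/2$, the second term in (1) is at most

$$2^sq^k\theta^d=2^{-(\eta-o(1))k\Lambda},$$

which is eventually below $q^{-k}$.

In case (a), the first term is at most $2^kq^{-a}=q^{-(1-\sigma-\eta-o(1))k}$. In case (b), it is at most $q^{-(1-\operatorname{ent}_q(d/k))k}$. Error at most $1/2$ forces the right side of (1) to be at least $1/2$. Solve for $T$ and let $\eta\to0$. ∎

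In case (a), each missing position that the network can remember saves a factor of about $q$ in time, and no other use of the memory improves the worst-case exponent.

### 3.5 A note about noisy real-valued units

A real-valued latent state is covered when noise limits the information it carries. The reduction is rejection sampling with shared randomness, as in Harsha et al. (2010).

**Proposition 5.** *Consider a GSN, clamped by overwriting, with a standard Borel latent space and an initialization independent of the query. Suppose that for $1\le t\le T$, the law of $H_t$ given $(x_{t-1},h_{t-1})$ is at most $A\mu_t$, where $\mu_t$ is a fixed probability measure. For $0<\varepsilon<1$, its visible trajectory is within total variation $\varepsilon$ of that of a clamped network with $|\mathcal H|=\lceil A\ln(T/\varepsilon)\rceil$.*

**Proof.** For each $t$, include in the network's randomness a list of $|\mathcal H|$ independent draws from $\mu_t$. Accept each draw with probability equal to the desired density with respect to $\mu_t$, divided by $A$. The first accepted draw has the law of $H_t$. Store its index, and draw the proposal from its conditional law given $(x_{t-1},h_{t-1},H_t)$. The next map recovers $H_t$ from the index. At each step, no draw is accepted with probability at most $e^{-|\mathcal H|/A}\le\varepsilon/T$. ∎

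Consider a unit that outputs a number in $[-1,1]$ plus independent Gaussian noise of standard deviation $\nu$. The supremum of its possible densities integrates to $1+\sqrt{2/\pi}/\nu$. At $\nu=2$, the level used by Alain et al., each such unit carried between steps contributes less than half a bit to $\log A$.

### 3.6 Dependency networks as a speed limit

Theorem 2 allows large errors but uses a specially chosen distribution. If clamping must be exact, a memoryless chain is limited on every distribution.

In this subsection $P$ is a distribution on a product of $n$ standard Borel spaces. For a transition kernel $K$, let $K_M(x,\cdot)$ be the law of $x[M\leftarrow Y]$ with $Y\sim K(x,\cdot)$. Call $K$ **exact** if $PK_M=P$ for every $M\subseteq[n]$. Equivalently, almost every true conditional is stationary for its clamped chain. Define

$$\mathcal E(u)=\sum_{i=1}^n\mathbb E\,\mathrm{Var}\big(u(X)\mid X_{-i}\big),\qquad X\sim P.$$

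This is $n$ times the Dirichlet form of the random-scan Gibbs sampler, so it measures motion per sweep of a dependency network (Heckerman et al., 2000) with the true conditionals.

**Theorem 6.** *Suppose $PK_M\le R\,P$ for every $M\subseteq[n]$. If $X\sim P$ and $Y\sim K(X,\cdot)$, then every bounded measurable $u$ satisfies*

$$\mathbb E\,(u(Y)-u(X))^2\le\pi^2R\;\mathcal E(u).$$

*For exact chains, where $R=1$, no smaller constant than $\pi^2$ is valid for all $n$ and all standard Borel alphabets.*

The proof adapts the biased-sign interpolation of Ivanisvili, van Handel and Volberg (2020). What makes it apply here is that exact clamping makes the resulting state independent of the mask. This is weaker than the swap symmetry of knockoff variables (Candès et al., 2018), and reversibility is not assumed.

**Proof.** Let $r_i(x)=u(x)-\mathbb E[u(X)\mid X_{-i}=x_{-i}]$, using bounded versions of the conditional expectations. For $t\in(0,1)$, let $M$ contain each coordinate independently with probability $t$, independently of $(X,Y)$. Set

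$$\delta_i=\frac{\mathbf 1_{i\in M}-t}{\sqrt{t(1-t)}},\qquad X^M=X[M\leftarrow Y].$$

With $X$ and $Y$ fixed, differentiating the probabilities of $M$ gives

$$\frac{d}{dt}\,\mathbb E_M\,u(X^M)=\frac{\mathbb E_M\sum_i\delta_i\,u(X^M)}{\sqrt{t(1-t)}}=\frac{\mathbb E_M\sum_i\delta_i\,r_i(X^M)}{\sqrt{t(1-t)}}.$$

The second equality holds because $(u-r_i)(X^M)$ does not depend on whether $i\in M$.

Given $M$, the law of $X^M$ is at most $RP$. The $\delta_i$ are orthonormal, so with $X'\sim P$ independent of $M$,

$$\mathbb E\Big(\sum_i\delta_i\,r_i(X^M)\Big)^2\le R\;\mathbb E\Big(\sum_i\delta_i\,r_i(X')\Big)^2=R\,\mathcal E(u).$$

Integrate the derivative from $0$ to $1$. Jensen's and Minkowski's inequalities give

$$\|u(Y)-u(X)\|_2\le\sqrt{R\,\mathcal E(u)}\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\pi\sqrt{R\,\mathcal E(u)}.$$

Optimality is proved in the Appendix. ∎

**Corollary 7.** *Let the state space be finite, let $P$ not be a point mass, and let $K$ be exact. Put $\gamma=\min_u\mathcal E(u)/\mathrm{Var}_P(u)$. If $K$ is reversible, its spectral gap is at most $\pi^2\gamma/2$. Without reversibility, if $\mathrm{TV}(K^t(x,\cdot),P)\le1/16$ for all $x$ in the support of $P$, then $t\ge1/(\pi\sqrt\gamma)$.*

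**Proof.** The first claim follows from the variational formula for the gap.

For the second, let $\Pi$ denote averaging under $P$. The operator $K^t-\Pi$ has norm at most $1/8$ on $L^\infty(P)$ and at most $2$ on $L^1(P)$. By interpolation its norm on $L^2(P)$ is at most $1/2$. For a minimizer $u$ with mean zero and variance one, the stationary chain therefore satisfies

$$1\le\|u(X_t)-u(X_0)\|_2\le t\pi\sqrt\gamma.\qquad∎$$

Theorem 6 tolerates multiplicative errors. If every clamped chain has a stationary law within a pointwise factor $\lambda$ of the true conditional, in both directions, then $R=\lambda^2$ is valid.

For example, let $P$ be the equal mixture of $\mathrm{Bernoulli}(1/4)^n$ and $\mathrm{Bernoulli}(3/4)^n$, with $n$ odd. The majority function has $\mathcal E(u)=e^{-\Omega(n)}$. So even with $\lambda=e^{o(n)}$, a step from $P$ changes mode with probability only $e^{-\Omega(n)}$.

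### 3.7 Decoders that are told the evidence

A non-factorized decoder can escape the preceding bounds if it is itself conditioned on the evidence, since it is then told the mask. For this procedure Alain et al. show that mutual compatibility of the encoder $f$ and decoder $g$ is sufficient. They also give a weaker sufficient condition, and prove it necessary in finite spaces under a linear independence assumption. We now characterize exactness for all evidence without that assumption.

Let the spaces be standard Borel, with $X\sim P$ and $H\sim f(\cdot\mid X)$. Let $G=g(\cdot\mid H)$, regarded as a random probability measure, and write $G(v)=\int v\,dG$.

For a weight $w\ge0$, *clamping to $w$* alternates $f$ with the decoder proportional to $w(x)\,g(dx\mid h)$. It is *exact* if the distribution proportional to $wP$ is stationary. That is, $G(w)>0$ almost surely on $\{w(X)>0\}$, and

$$\mathbb E\Big[w(X)\frac{G(wv)}{G(w)}\Big]=\mathbb E[w(X)v(X)]\quad\text{for all bounded }v.\tag{3}$$

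Clamping to a set $S$ is the case $w=\mathbf 1_S$.

**Theorem 8.** *The following are equivalent:*

*(a) Clamping is exact for every $w$ bounded away from $0$ and $\infty$.*

*(b) The conditional law of $X$ given $G$ is $G$.*

*If $G$ is almost surely non-atomic, they are also equivalent to:*

*(c) Clamping is exact for every measurable set $S$ with $P(S)>0$.*

Condition (b) says that $f$ and $g$ become mutually compatible when latent values with the same decoder distribution are merged.

**Proof.** Conditioning on $G$ in (3) shows that (b) implies (a) and (c).

Next suppose (3) holds for all positive $w$ with finitely many values. Replacing $v$ by $v/w$ shows that $\mathbb E[w(X)G(v)/G(w)]$ does not depend on $w$. Take $w=1+\tau u$, with $u$ finitely valued and $\tau$ small, and put $D(u)=u(X)-G(u)$. Since

$$\frac{w(X)}{G(w)}=1+\frac{\tau D(u)}{1+\tau G(u)},$$

expanding in $\tau$ gives

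$$\mathbb E[D(u)\,G(v)\,G(u)^m]=0\qquad(m\ge0).\tag{4}$$

In particular $\mathbb E[D(u)G(u)^m]=0$. Differentiating this with respect to $u$ in a finitely valued direction $v$ gives

$$\mathbb E[D(v)G(u)^m]+m\,\mathbb E[D(u)G(v)G(u)^{m-1}]=0.$$

The second term vanishes by (4). By polarization, $D(v)$ is orthogonal to every polynomial in finitely many of the bounded variables $G(u)$. The monotone class theorem gives $\mathbb E[v(X)\mid G]=G(v)$, which is (b).

Finally assume (c), with $G$ non-atomic. Let $w$ be positive and finitely valued, scaled so that $w\le1$. Identify the visible space with a Borel subset of $[0,1]$. Partition it by the level sets of $w$ and the dyadic intervals of length $2^{-N}$. Form $S_N$ by keeping each cell independently with probability equal to the value of $w$ on it.

The largest $G$-mass of a cell tends to zero almost surely. So, given $(X,G)$ and the event $X\in S_N$, the variable $G(v\mathbf 1_{S_N})$ has mean tending to $G(wv)$ and variance tending to zero. The same holds with $v=1$. The event $X\in S_N$ has conditional probability $w(X)$, and the ratio in (3) is bounded by $\|v\|_\infty$. Averaging (3) over $S_N$ and letting $N\to\infty$ gives (3) for $w$. By the previous argument, (b) follows. ∎

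This has a consequence for walkback training. Run the chain $X_0\sim P$, $H_t\sim f(\cdot\mid X_{t-1})$, $X_t\sim g(\cdot\mid H_t)$, and let $N\ge1$ be an independent random time. The decoder is a *walkback fixed point* if $g(\cdot\mid H_N)$ is the conditional law of $X_0$ given $H_N$.

**Corollary 9.** *Suppose $\Pr[N\ge2]>0$ and a walkback fixed point satisfies condition (a) of Theorem 8. Then its transition operator $K$ satisfies $K^2=K$ on $L^2(P)$. If the chain is ergodic, its successive samples are independent.*

**Proof.** By (b), $P$ is stationary and $\langle u,Kv\rangle=\mathbb E[G(u)G(v)]$. So $K$ is a positive self-adjoint contraction, and $H_N$ has the law of $H_1$. The fixed point property gives

$$\mathbb E\langle u,K^Nu\rangle=\mathbb E[u(X_0)\,g(u\mid H_N)]=\mathbb E[g(u\mid H_N)^2]=\langle u,Ku\rangle .$$

Each $K-K^\ell$ is positive, so $K=K^\ell$ for some $\ell\ge2$. Hence $K$ is a projection. Under ergodicity it is the projection onto the constants. ∎

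Thus the remark in Proposition 5 of Alain et al., that walkback yields a compatible pair, can hold only in this degenerate case.

## 4 Conclusion

A GSN that is not told the mask may need its latent state to record it. For uniformly random sparse masks and slowly growing alphabets, the worst-case exponent of the running time falls linearly with the fraction of the mask's entropy that the state can hold. On bits, with a fixed fraction of at most one quarter missing, latent memory reduces the worst-case time from exponential to linear. Without latent memory, exact overwriting is subject to the bottlenecks of Gibbs sampling for every distribution.

These results have limits. The hard distribution comes from a random construction, and the upper bounds assume unlimited capacity. The lower bound concerns scattered masks, so it does not conflict with successful completion of half an image. It does not apply to networks that receive the mask as an input or through a spare symbol. For a fixed alphabet, the memory needed for subexponential time in Theorem 4 is located only between $1-1/q$ and $1$ times the entropy of the mask. Closing that gap remains open.

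## Appendix: Optimality of the constant in Theorem 6

We first build a Gaussian system that nearly attains equality, and then realize it by an exact chain.

**A Gaussian system on the cube of masks.** Regard the masks as vertices of a cube. The *level* of $M$ is $|M|$, and $e_i(M)$ is the edge joining $M$ to $M\triangle\{i\}$. We construct centered, jointly Gaussian variables $U(M)$ on the vertices and $m(e)$ on the edges. Our aim is that

$$r(M)=\big(U(M)-m(e_i(M))\big)_{i\le n}$$

have the same law at every vertex.

Fix $\lambda>1$; implied constants may depend on it. Let $\omega(t)$ be $\sqrt{(1-t)/t}$ truncated to $[1/\lambda,\lambda]$. This function is Lipschitz on $[0,1]$, and

$$t\,\omega(t)^2+(1-t)\,\omega(t)^{-2}\le1.\tag{5}$$

Indeed, the left side is convex in $\omega^2$, and it equals one at $\omega^2=1$ and at $\omega^2=(1-t)/t$. Put

$$a_\ell=\frac{\omega(\ell/n)}{\sqrt n},\qquad b_\ell=\frac1{\omega(\ell/n)\sqrt n}.$$

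The system $(U,m)$ is the sum of five independent components.

1. *Drift.* For a standard normal $\xi$, set $U(M)=\xi\sum_{\ell=1}^{|M|}(b_{\ell-1}+a_\ell)$. On an edge from level $\ell-1$ to level $\ell$, let $m$ be the value at the lower end plus $\xi b_{\ell-1}$. At level $\ell$, this gives $r_i=\xi a_\ell$ for $i\in M$ and $r_i=-\xi b_\ell$ otherwise.

2. *Squares.* For each two-dimensional face with levels $\ell-1,\ell,\ell+1$, take a fresh standard normal $\xi'$. Along one of its two upward paths, add $b_{\ell-1}\xi'$ to the first edge and $a_{\ell+1}\xi'$ to the second. Along the other path, subtract the same quantities.

   Two edges at a vertex share exactly one face. At level $\ell$, the contribution to $\mathrm{Cov}(r_i,r_j)$ for $i\ne j$ is $-b_\ell^2$, $-a_\ell^2$ or $b_{\ell-1}a_{\ell+1}$, according as neither, both or one of $i,j$ lie in $M$. This cancels the covariance of the first component up to $O(n^{-2})$. By (5), an edge from level $\ell-1$ to level $\ell$ receives variance
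   $$(n-\ell)b_{\ell-1}^2+(\ell-1)a_\ell^2\le1+O(1/n).$$

3. *Balancing the ends of each edge.* For independent standard normals $\zeta_i$, set $U(M)=n^{-1/2}\sum_{i\in M}\zeta_i$. On an edge in direction $i$ from level $\ell-1$ to level $\ell$, let $m$ be the average of the two end values minus $\alpha_\ell\zeta_i$, where $\alpha_\ell=\sqrt n\,(b_{\ell-1}^2-a_\ell^2)/2$. This adds variance $O(1/n)$ and no off-diagonal covariance. It adds $b_{\ell-1}^2-a_\ell^2$ more variance at the upper end than at the lower, so the total variance of $r_i$ is now equal at the two ends.

4. *Remaining covariances.* For each pair of edges at a vertex with residual covariance $c=O(n^{-2})$, add a fresh normal of variance $|c|$ to both edges, with signs that cancel $c$. Each edge gains variance $O(1/n)$.

5. *Equal variances.* Add independent noise to each edge to bring all variances to a common value $v=1+O(1/n)$.

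Now $r(M)\sim\mathcal N(0,vI_n)$ for every $M$. The first component alone shows that $\Gamma=\mathrm{Var}\big(U([n])-U(\emptyset)\big)$ satisfies

$$\liminf_{n\to\infty}\frac{\Gamma}{nv}\ge\Big(\int_0^1\big(\omega+\omega^{-1}\big)\,dt\Big)^2.\tag{6}$$

The right side tends to $\pi^2$ as $\lambda\to\infty$.

Let $\Theta$ be independent and uniform on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\kappa>0$, define elements of $\mathbb T$ by

$$\theta(M)=\Theta+\kappa U(M),\qquad\theta_i(M)=\Theta+\kappa\,m(e_i(M)).$$

The law of $(\theta(M),\theta_1(M),\dots,\theta_n(M))$ does not depend on $M$. Also, $\theta_i(M)$ does not depend on whether $i\in M$.

**Realization on a product space.** We use a private simultaneous message protocol in the sense of Feige, Kilian and Naor (1994). Let $I$ be a nonempty set of players and let $\chi:\{0,1\}^I\to\mathbb T$. Draw a uniform $o\in\{0,1\}^I$. For each $c\in\{0,1\}^I$, independently draw shares $(s_i(c))_{i\in I}$ in $\mathbb T$, uniform subject to

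$$\sum_{i\in I}s_i(c)=\chi(c\oplus o).$$

On input $\epsilon_i$, player $i$ sends the bit $\epsilon_i\oplus o_i$, together with every share $s_i(c)$ for which $c_i$ equals that bit.

The messages determine $\chi(\epsilon)$, since they contain all shares for $c=\epsilon\oplus o$. This index is uniform. For every other index at least one share is absent, so the visible shares are independent and uniform. Hence, given $\chi$, the joint law of the messages depends only on $\chi(\epsilon)$.

Run this protocol for $\theta$ with $I=[n]$, and for each $\theta_i$ with $I=[n]\setminus\{i\}$, using independent protocol randomness. Let $X_i$ collect the messages of player $i$ on input $0$, and let $Y_i$ collect those on input $1$. Then $X[M\leftarrow Y]$ has a law $P$ that does not depend on $M$. So the conditional law of $Y$ given $X$ is an exact kernel for $P$. Moreover, $\theta$ can be decoded from the state $x$, and $\theta_i$ from $x_{-i}$.

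Take $u=\cos\theta$. Conditional expectation minimizes squared error, and

$$\mathbb E_\Theta\big(\cos(\Theta+\alpha)-\cos(\Theta+\alpha')\big)^2=1-\cos(\alpha-\alpha').$$

Therefore

$$\mathcal E(u)\le\sum_i\mathbb E(\cos\theta-\cos\theta_i)^2=n\big(1-e^{-\kappa^2v/2}\big),\qquad \mathbb E(u(Y)-u(X))^2=1-e^{-\kappa^2\Gamma/2}.$$

Letting $\kappa\to0$ shows that any valid constant is at least $\Gamma/(nv)$. By (6), it is at least $\pi^2$. ∎
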